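\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ta}{{\tilde a}}

\begin{document}
\title{Sequential Search Models:\\ A Direct Consistency Proof for the\\ Pairwise Maximum Rank Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of strong consistency for the pairwise maximum rank (PMR) estimator of \citet{liu}. The proof rests on one inequality for the consumer pairs that a candidate parameter puts in the wrong order. It needs no population objective, no continuity of such an objective and no uniform law of large numbers for $U$-processes, and it allows ties. Liu's two consistency theorems cannot be proved exactly as printed, because both are false. I give a counterexample and prove corrected statements with the same estimators, parameter space and almost sure conclusion. For the ideal estimator, the corrected theorem covers every design in which the true parameter is interior and uniquely maximizes the expected objective. For the smoothed estimator, it covers continuous covariates without any smoothness condition on their density.
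\end{abstract}

\section{Introduction}

When inspecting a product is costly, the order in which a consumer inspects products is informative about both tastes and search costs. \citet{liu} turns this observation into the PMR estimator. It compares two consumers who face the same pair of products and agree on some of their covariates, and it rewards a parameter for predicting which of them searches the first product before the second. Unobserved quality cancels from the comparison, and the match value distribution need not be known. Liu's Theorem 1 asserts strong consistency when consumers are matched exactly. Liu's Theorem 2 asserts it when they are matched through a kernel.

The usual proof of such a result, which Liu follows, introduces a population objective. It then shows that this function has a unique maximizer, that it is continuous, and that the sample objective converges to it uniformly. For the last two steps Liu refers to \citet{manski} and \citet{han}.

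This paper works with the sample objective directly. Search orders are binary, so those of two consumers $a$ and $\ta$ satisfy
\begin{equation}\label{eq:linear}
S_a(1-S_\ta)-S_\ta(1-S_a)=S_a-S_\ta .
\end{equation}
The score lost by reversing a set of pairs is therefore \emph{linear} in the outcomes, which are independent given the covariates. Under exact matching, each pair reversed away from its true order adds a nonnegative amount to the conditional mean of this loss. Hoeffding's inequality bounds the noise by $O(n^{3/2}\sqrt{\log n})$, where $n$ is the number of consumers. A parameter that stays away from the truth reverses all pairs whose covariate difference lies in some fixed ball, and these pairs alone cost a multiple of $n^2$. Such a parameter cannot be a maximizer. The same inequality handles kernel matching.

The statements have to be corrected first, and in this respect I do not prove Liu's theorems as printed. Liu's support assumption gives exact matches probability zero, so the ideal objective vanishes identically. The support conditions must be placed on \emph{matched} pairs instead. Liu's kernel and bandwidth assumptions also let the smoothed objective vanish, so they must be strengthened. Finally, I make explicit a sampling condition that Liu's proof uses tacitly and that cannot be dropped.

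Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} sets out the model, and Section \ref{sec:est} states the theorems. Section \ref{sec:role} gives the counterexamples. The appendices contain the proofs, with the main argument in Appendix \ref{app:ideal}.

\section{Relevant Literature}\label{sec:lit}

The PMR estimator descends from the maximum score estimator \citep{manski} and the maximum rank correlation estimator \citep{han,sherman}. The consistency proofs I know for rank estimators follow the scheme of \citet[Theorem 2.1]{nm} described above. \citet{fan} give a modern version, in which uniform convergence comes from entropy bounds. Rank estimators with kernel matching are studied by \citet{ahk}, \citet{kot} and \citet{oy}. The last two papers impose their support conditions on matched pairs, and I take that correction from them.

The ingredients of my proof are known. Rank objectives that are linear in the outcomes appear in \citet{cs} and \citet{kot}. \citet{clv} express population ranking loss as a weighted probability of misordered pairs. Combining an exponential bound with a polynomial count of sign patterns is the method of \citet{vc}, and \citet{cover} counts linear orderings. The closest uses of this method are by \citet{agarwal}, who bound the area under the ROC curve uniformly over ranking rules, and by \citet{ru}, who condition on the covariates in a maximum score model. What I add is their combination into one inequality, Lemma \ref{lem:main}, which yields consistency of the parameter for both exact and kernel matching.

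\section{Model}\label{sec:model}

\subsection{Model Primitives}

The model is that of \citet{liu}. Consumer $a$ values product $j$ at $\delta_{aj}+\epsilon_{aj}$, where
\[
\delta_{aj}=x_{aj}'\beta+\xi_j+\nu_a+\eta_{aj}
\]
is known before search. Learning the match value $\epsilon_{aj}\sim F_j$ costs $\exp(z_{aj}'\gamma)$. The qualities $\xi_j$ are held fixed throughout, and $\nu_a$ is unrestricted. The shocks $\eta_{aj}$ are iid with an everywhere positive density.

Following \citet{weitzman}, the consumer searches in decreasing order of the reservation utilities $r_{aj}$, and stops when the best utility in hand exceeds all the remaining ones. These solve
\[
G_j(r_{aj}-\delta_{aj})=\exp(z_{aj}'\gamma),\qquad G_j(u)=\int_u^\infty\bigl(1-F_j(\epsilon)\bigr)\,d\epsilon .
\]
Liu's Assumption 1 confines $r_{aj}-\delta_{aj}$ to a compact interval on which $F_j$ has a positive density. There $G_j$ is continuous and strictly decreasing. Hence $r_{aj}=\delta_{aj}+g_j(z_{aj}'\gamma)$, where $g_j$ is continuous and strictly decreasing on a closed interval. Extend $g_j$ to $\R$ with the same two properties. Nothing else about the match values is used.

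\subsection{The Observed Outcome}

Fix products $i$ and $j$, and number the consumers who search at least one of them $a=1,\dots,n$. We observe $S_a=\ind\{r_{ai}>r_{aj}\}$ and $y_a=(x_{aij},z_{ai},z_{aj})$, where $x_{aij}=x_{ai}-x_{aj}$. Let $H$ be the distribution function of $\eta_{aj}-\eta_{ai}$. It is continuous and strictly increasing.

\begin{assumption}\label{as:sample}
The observations $(S_a,y_a)$ are iid, and $\Pr(S_a=1\mid y_a)$ equals
\[
p(y_a)=H\bigl(x_{aij}'\beta+g_i(z_{ai}'\gamma)-g_j(z_{aj}'\gamma)+\xi_i-\xi_j\bigr).
\]
\end{assumption}

This is the model as Liu's proof uses it: Liu's Lemma 2 treats the shocks of the sampled consumers as iid given the covariates. Section \ref{sec:selection} discusses how the assumption relates to selection into the sample.

\section{Estimator}\label{sec:est}

The PMR objective has three lines. Line $\ell$ splits $y_a$ into a part $v_a^\ell$ that is ranked and a part $w_a^\ell$ that is matched. With $\beta^*=\beta/\|\beta\|$ and $\gamma^*=\gamma/\|\gamma\|$, the lines are
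\[
\begin{array}{c|ccc}
\ell & v_a^\ell & w_a^\ell & \text{true direction }\theta\\ \hline
1 & x_{aij} & (z_{ai},z_{aj}) & \beta^*\\
2 & z_{aj} & (z_{ai},x_{aij}) & \gamma^*\\
3 & -z_{ai} & (z_{aj},x_{aij}) & \gamma^*
\end{array}
\]
I drop the superscript when the line is clear, and write $p(y)=p(v,w)$. On every line, $p$ is continuous, and for fixed $w$ it is a strictly increasing function of $v'\theta$.

Liu's parameter space is a product, so the maximization splits into two problems. The first has $\theta=\beta^*$ and uses the lines $L=\{1\}$. The second has $\theta=\gamma^*$ and $L=\{2,3\}$. Everything below applies to either problem. Its parameter space is
\[
T=\{t\in\R^q:\|t\|=1,\ |t^1|\ge\rho\},
\]
where $q$ is the dimension of $\theta$. As in Liu's Assumption 2(c), $\rho>0$ and $\theta\in T$.

A \emph{comparison} is a triple $e=(\ell,a,\ta)$ with $\ell\in L$ and $a\ne\ta$. It has a difference $d_e=v_a-v_\ta$ and a weight $k_e$. Its \emph{reversal} $(\ell,\ta,a)$ has the opposite difference and the same weight. Up to a positive constant, the objective is
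\begin{equation}\label{eq:Q}
Q_n(t)=\sum_e k_e\,S_a(1-S_\ta)\,\ind\{d_e't>0\}.
\end{equation}
It takes finitely many values, so maximizers exist.

\subsection{The Ideal Estimator}

The ideal estimator uses $k_e=\ind\{w_a=w_\ta\}$. The differences of matched pairs on line $\ell$ are described by the measure
\[
\mu_\ell(A)=\Pr(w_1^\ell=w_2^\ell,\ v_1^\ell-v_2^\ell\in A).
\]
Say that a measure $\mu$ on $\R^q$ \emph{separates} $\theta$ if
\[
\mu\{d:\ d'\theta>0>d't\}>0\qquad\text{for every }t\in T\setminus\{\theta\}.
\]

\begin{assumption}\label{as:sep}
The measure $\sum_{\ell\in L}\mu_\ell$ separates $\theta$.
\end{assumption}

In words, every wrong parameter misorders a matched pair with positive probability. The next lemma is the familiar identification argument of \citet{manski}. It is proved in Appendix \ref{app:support}.

\begin{lemma}\label{lem:support}
Let $d$ be a random vector in $\R^q$ with the same law as $-d$. Suppose that (a) its support lies in no proper linear subspace, and (b) the conditional law of $d^1$ given the other coordinates almost surely has support $\R$. Then the law of $d$ separates $\theta$.
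\end{lemma}

Thus Assumption \ref{as:sep} holds if matches on lines 1 and 3 have positive probability and Liu's Assumption 2(a,b) holds for each ranked difference conditional on its match. As in Liu's paper, no support condition is placed on the differences in $z_{aj}$.

\begin{theorem}\label{thm:ideal}
Let Assumptions \ref{as:sample} and \ref{as:sep} hold, and use the ideal weights. With probability one, every sequence $t_n\in T$ with $Q_n(t_n)\ge\max_TQ_n-o(n^2)$ converges to $\theta$. In particular, when the assumptions hold for both problems, the ideal PMR estimator converges almost surely to $(\beta^*,\gamma^*)$.
\end{theorem}

\begin{proof} See Appendix \ref{app:ideal}. \end{proof}

\subsection{The Smoothed Estimator}

The smoothed estimator uses $k_e=K(\|w_a-w_\ta\|/\sigma_n)$ in \eqref{eq:Q}.

\begin{assumption}\label{as:kernel}
The function $K$ is bounded and continuous, vanishes at infinity, and has $K(0)>0$. The bandwidths $\sigma_n$ are positive and tend to zero.
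\end{assumption}

These are Liu's Assumptions 3 and 4 together with $K(0)>0$. They suffice when exact matches separate $\theta$. Continuous covariates require more.

\begin{assumption}\label{as:cont}
(a) The vector $y_a$ has a density $f$ with respect to a product measure, each factor of which is Lebesgue measure (a continuous coordinate) or counting measure on a finite set or on $\mathbb{Z}$ (a discrete coordinate). The marginal density of each $w_a^\ell$ is bounded, and $z_{aj}$ has no more continuous coordinates than $z_{ai}$.

(b) Let $D_\ell$ be the number of continuous coordinates of $w_a^\ell$, and let $D=\max_\ell D_\ell$. Then $K\ge0$, $K(u)=O(u^{-D-1})$ as $u\to\infty$, and $n\sigma_n^D/\log n\to\infty$.

(c) For $\ell=1$ in the first problem and $\ell=3$ in the second, $\theta$ is separated by
\[
\bar\mu_\ell(A)=\int\ind\{v-\tilde v\in A\}\,f(v,w)f(\tilde v,w)\,dv\,d\tilde v\,dw .
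\]
\end{assumption}

Integrals involving $f$ are taken against the product measure. The last condition in (a) keeps line 2, which has no support condition, from outweighing line 3. Part (b) admits the Gaussian kernel. The measure in (c) is finite, nonzero and symmetric, and describes two consumers drawn independently at a common value of $w$. By Lemma \ref{lem:support}, part (c) holds when such pairs satisfy Liu's support conditions.

\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{as:sample} and \ref{as:kernel} hold, together with either Assumption \ref{as:sep} or Assumption \ref{as:cont}. With probability one, every sequence of maximizers of the smoothed objective over $T$ converges to $\theta$.
\end{theorem}

\begin{proof} See Appendix \ref{app:smooth}. \end{proof}

\section{The Role of the Assumptions}\label{sec:role}

This section explains the changes to Liu's hypotheses. The consistency proofs do not depend on it.

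\subsection{The Printed Statements}

\begin{proposition}
Theorems 1 and 2 of \citet{liu} are false under their stated assumptions.
\end{proposition}

\begin{proof}
Liu's Assumption 2(b) requires $x_{aij}^1-x_{\ta ij}^1$ and $z_{ai}^1-z_{\ta i}^1$ to have everywhere positive conditional densities. Both are then nonzero almost surely. Every exact match requires one of them to vanish, so the ideal objective is almost surely zero on the whole parameter space.

The assumptions can be met. Take two inside goods, scalar covariates, $\beta=\gamma=1$, and zero qualities, individual effects and outside utility. Let the match values be uniform on $[0,1]$ and the shocks type I extreme value. For each good, let $x$ be standard normal and $-\log2-z$ standard exponential. Take all these variables independent. Then $G_j(u)=(1-u)^2/2$ on $[0,1]$ and search costs lie in $(0,1/2)$, so Liu's Assumption 1 holds. Selection into the sample multiplies the density of $y_a$ by a bounded positive function. That density therefore stays positive on $\R\times(-\infty,-\log2)^2$, and Liu's Assumption 2 holds. Yet $(-1,-1)$ maximizes the ideal objective for every $n$.

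Next take $K(u)=\max\{1-|u|,0\}$ and $\sigma_n=n^{-2}$, as Liu's Assumptions 3 and 4 permit. Each $w_a^\ell$ has a bounded density on $\R^2$, so the probability that some weight is nonzero is $O(n^2\sigma_n^2)=O(n^{-2})$. By the Borel--Cantelli lemma, the smoothed objective is almost surely identically zero for all large $n$. Again $(-1,-1)$ is a maximizer.
\end{proof}

\subsection{Separation}

Suppose that $|\theta^1|>\rho$ and that Assumption \ref{as:sep} fails at $t$. Almost surely, every matched comparison with $d_e'\theta>0$ then has $d_e't\ge0$, and so $d_e'(\theta+\tau t)>0$ for all $\tau>0$. Take $\tau$ small, or $\tau=2$ if $t=-\theta$. The direction of $\theta+\tau t$ is a point of $T\setminus\{\theta\}$ that almost surely scores at least as high as $\theta$, and hence does so in expectation.

For interior $\theta$, Assumption \ref{as:sep} therefore follows from unique maximization of the expected objective at $\theta$, which is the first step of Liu's proof. Theorem \ref{thm:ideal} covers any repair of the support assumption that makes this step valid.

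\subsection{Selection into the Sample}\label{sec:selection}

If the shocks are independent of all other primitives, Assumption \ref{as:sample} holds whenever every consumer searches $i$ or $j$. It also holds under selection if the shocks are type I extreme value. To see this, condition on everything except $(\eta_{ai},\eta_{aj})$. Whether $a$ is sampled then depends only on $\max\{r_{ai},r_{aj}\}$. With unit scale, $e^{-r_{ai}}$ and $e^{-r_{aj}}$ are independent exponential variables, so their minimum is independent of which one attains it.

In general the assumption cannot be dropped. Take two inside goods with identical constant search costs, identical match value distributions and zero qualities. Let the outside utility be zero, the shocks standard normal, $\beta=1$, $x_{aj}=0$, and $x_{ai}$ uniform on $\{1,2\}$. After a constant is absorbed into $\nu_a$,
\[
r_{ai}=\nu_a+x_{ai}+\eta_{ai},\qquad r_{aj}=\nu_a+\eta_{aj},
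\]
and $a$ is sampled when the larger of the two is positive. Put $\nu_a=-M$ if $x_{ai}=1$ and $\nu_a=M$ if $x_{ai}=2$. Among sampled consumers, as $M\to\infty$,
\begin{align*}
\Pr(S_a=0\mid x_{ai}=1)&\le\Pr(\eta_{aj}>M)/\Pr(\eta_{ai}>M-1)\to0,\\
\Pr(S_a=0\mid x_{ai}=2)&\to\Pr(\eta_{aj}-\eta_{ai}>2)>0 .
\end{align*}
Fix a large $M$. By \eqref{eq:linear}, $Q_n(1)-Q_n(-1)$ is the sum of $S_a-S_\ta$ over pairs with $x_{ai}=2$ and $x_{\ta i}=1$. By the strong law it is eventually negative. The estimator converges to $-\beta^*$, although Assumption \ref{as:sep} holds for $\beta^*$.

\section{Conclusion}

Once its hypotheses are corrected, strong consistency of the PMR estimator follows from one bound on misordered pairs. For exact matching, the separation condition is no stronger than unique maximization at an interior parameter. For kernel matching of continuous covariates, some lower bound on the bandwidth is unavoidable. I do not claim that Assumption \ref{as:cont} is the weakest possible, and it excludes kernels that take negative values.

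\appendix

\section{Proof of Lemma \ref{lem:support}}\label{app:support}

Let $t\in T\setminus\{\theta\}$, and let a tilde delete the first coordinate. Given $\tilde d$, the product $(d'\theta)(d't)$ is a quadratic in $d^1$ with leading coefficient $\theta^1t^1\ne0$ and roots $-\tilde d'\tilde\theta/\theta^1$ and $-\tilde d'\tilde t/t^1$. If $\theta^1t^1<0$, it is negative for large $d^1$. If $\theta^1t^1>0$, then $\tilde\theta/\theta^1\ne\tilde t/t^1$, so by (a) the roots differ with positive probability, and the quadratic is negative between them. In either case (b) gives $\Pr\{(d'\theta)(d't)<0\}>0$. By symmetry, half of this probability falls on $\{d'\theta>0>d't\}$. \qed

\section{Proof of Theorem \ref{thm:ideal}}\label{app:ideal}

Two textbook facts are used \citep{hoeffding,serfling}.
\begin{itemize}
\item \emph{Hoeffding's inequality.} If the $S_a\in[0,1]$ are independent, the constants $\alpha_a$ satisfy $\sum_a\alpha_a^2\le V$, and $\lambda,V>0$, then $\Pr\{\sum_a\alpha_a(S_a-\E S_a)<-\lambda\}\le\exp(-2\lambda^2/V)$.
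\item \emph{The strong law for pairs.} If the $y_a$ are iid and $h$ is a fixed bounded measurable function, then $n^{-2}\sum_{a\ne\ta}h(y_a,y_\ta)\to\E h(y_1,y_2)$ almost surely.
\end{itemize}

For a comparison $e$, write $p(y_a)-p(y_\ta)=\Delta_e+R_e$, where
\[
\Delta_e=p(v_a,w_a)-p(v_\ta,w_a),\qquad R_e=p(v_\ta,w_a)-p(v_\ta,w_\ta).
\]
Then $\Delta_e$ has the sign of $d_e'\theta$, and $R_e=0$ for an exact match. Let $W=\sum_ek_e$.

\begin{lemma}\label{lem:main}
Let Assumption \ref{as:sample} hold, and let the weights $k_e\in[0,1]$ be functions of the covariates that are unchanged by reversal. Almost surely, for all large $n$ and all $t\in T$,
\begin{equation}\label{eq:main}
\sum_{e:\ d_e'\theta>0>d_e't}k_e\Delta_e\ \le\ \bigl(\max_TQ_n-Q_n(t)\bigr)+\sum_ek_e|R_e|+\sqrt{(4q+2)\,nW\log n}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $y_1,\dots,y_n$. Assume $W>0$, since otherwise both sides vanish.

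\emph{The loss is at least a linear form.} Break the ties of $\theta$ by fixing $s\in T$ such that $d_e's$ has the sign of $d_e'\theta$ whenever the latter is nonzero, and $d_e's=0$ only if $d_e$ is orthogonal to all of $T$. If $T=\{\pm\theta\}$, take $s=\theta$. Otherwise $T$ is the closure of an open subset of a sphere of positive dimension, and any point of $T$ close to $\theta$ and off finitely many hyperplanes will do. Let
\[
I(t)=\{e:\ d_e's>0>d_e't\}.
\]
The comparisons in $I(t)$ are counted by $Q_n(s)$ and not by $Q_n(t)$. Those counted by $Q_n(t)$ and not by $Q_n(s)$ are exactly their reversals. By \eqref{eq:linear},
\[
\max_TQ_n-Q_n(t)\ \ge\ Q_n(s)-Q_n(t)\ \ge\ \sum_{e\in I(t)}k_e(S_a-S_\ta)\ =:\ Z(t).
\]
The conditional mean of $Z(t)$ is $\sum_{I(t)}k_e(\Delta_e+R_e)$. By the choice of $s$, every $e\in I(t)$ has $\Delta_e\ge0$, and $I(t)$ contains every $e$ with $d_e'\theta>0>d_e't$. So \eqref{eq:main} holds unless $Z(t)$ falls below its mean by more than $\lambda=\sqrt{(4q+2)nW\log n}$.

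\emph{Each linear form concentrates.} Write $Z(t)=\sum_a\alpha_aS_a$. Let $W_a\le2n$ be the total weight of the comparisons whose first consumer is $a$. Each $\alpha_a$ is a difference of two numbers in $[0,W_a]$, so $\sum_a\alpha_a^2\le2nW$. By Hoeffding's inequality, such a fall has probability at most $\exp(-\lambda^2/(nW))=n^{-4q-2}$.

\emph{There are few linear forms.} The set $I(t)$, and with it $Z(t)$, depends only on the signs of the $N\le2n(n-1)$ numbers $d_e't$. Any $N$ linear functions on $\R^q$ produce at most $(2N+1)^q$ sign vectors in $\{-,0,+\}^N$. This is clear if $N=0$ or $q=0$. In general, the signs of the first $N-1$ functions partition $\R^q$ into convex sets. The last function, if nonzero, splits only the sets that meet its $(q-1)$-dimensional kernel, each into at most three parts. Induction gives the bound $(2N-1)^q+2(2N-1)^{q-1}\le(2N+1)^q$.

Since $2N+1\le n^4$, the probability that \eqref{eq:main} fails for some $t$ is at most $n^{4q}n^{-4q-2}=n^{-2}$. The Borel--Cantelli lemma completes the proof.
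\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ideal}]
With ideal weights, $k_eR_e=0$ and $W\le2n^2$. The right side of \eqref{eq:main} at $t_n$ is therefore $o(n^2)$.

Let $\mu=\sum_{\ell\in L}\mu_\ell$. Consider the countably many closed balls $B\subset\{d:d'\theta>0\}$ with rational center and radius and with $\mu(B)>0$. Since $\Delta_e>0$ when $d_e\in B$, the strong law for pairs shows that, almost surely, for all these balls,
\begin{equation}\label{eq:ball}
\lim_{n\to\infty}\ n^{-2}\sum_{e:\ d_e\in B}k_e\Delta_e>0 .
\end{equation}
Suppose that $t_n\not\to\theta$. As $T$ is compact, a subsequence converges to some $t\in T\setminus\{\theta\}$. The open set $\{d:d'\theta>0>d't\}$ has positive $\mu$-measure and is a countable union of closed rational balls, so it contains one of our balls $B$. Far along the subsequence, $d't_n<0$ throughout $B$. The left side of \eqref{eq:main} is then at least the sum in \eqref{eq:ball}, which is of order $n^2$. This is a contradiction.
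\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

The weights now depend on $n$, so the strong law is replaced by Bernstein's inequality for pairs (\citealp[Section 5]{hoeffding}; \citealp[Section 5.6.1]{serfling}). If $h$ takes values in $[0,1]$ and $U$ is the average of $h(y_a,y_\ta)$ over $a\ne\ta$, then for $\lambda>0$,
\[
\Pr\{|U-\E h|\ge\lambda\}\le2\exp\Bigl(-\frac{\lfloor n/2\rfloor\lambda^2}{2\E h+2\lambda/3}\Bigr).
\]
Let $n\pi_n/\log n\to\infty$, let $h_n$ take values in $[0,1]$, and let $c$ be finite. Taking $\lambda$ to be a small multiple of $\pi_n$ and applying the Borel--Cantelli lemma gives
\begin{equation}\label{eq:lln}
\frac{\E h_n(y_1,y_2)}{\pi_n}\to c\quad\Longrightarrow\quad\frac1{n^2\pi_n}\sum_{a\ne\ta}h_n(y_a,y_\ta)\to c\ \text{ almost surely}.
\end{equation}
Rescale $K$ so that $|K|\le1$. This does not change the estimator.

\subsection*{Under Assumption \ref{as:sep}}

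As in Liu's Appendix C, compare the two objectives. Uniformly in $t$, the smoothed objective differs from $K(0)$ times the ideal one by at most $\sum_e|k_e|\ind\{w_a\ne w_\ta\}$. The mean of each summand tends to zero by dominated convergence. By \eqref{eq:lln} with $\pi_n=1$, the sum is $o(n^2)$ almost surely. Since $K(0)>0$, a maximizer of the smoothed objective maximizes the ideal one up to $o(n^2)$, and Theorem \ref{thm:ideal} applies.

\subsection*{Under Assumption \ref{as:cont}}

Fix a line $\ell$, and let $C$ bound the density of $w_a^\ell$. Put $\kappa_\ell=\int_{\R^{D_\ell}}K(\|u\|)\,du$, read as $K(0)$ if $D_\ell=0$. Then $0<\kappa_\ell<\infty$. For a comparison $e$ on this line and any measurable $\phi$ with values in $[0,1]$, I claim that
\begin{align}
\sigma_n^{-D_\ell}\,\E[k_e\,\phi(v_a,v_\ta,w_a)]&\to\kappa_\ell\int\phi(v,\tilde v,w)f(v,w)f(\tilde v,w)\,dv\,d\tilde v\,dw,\label{eq:mean}\\
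\sigma_n^{-D_\ell}\,\E[k_e|R_e|]&\to0.\label{eq:bias}
\end{align}
Pairs that differ in a discrete coordinate of $w$ have weight $O(\sigma_n^{D+1})$ and can be ignored. For the other pairs, write the difference in $w$ as $\sigma_nu$, where $u$ ranges over the continuous coordinates. The left side of \eqref{eq:mean} becomes
\[
\int K(\|u\|)\int\phi(v,\tilde v,w)f(v,w)f(\tilde v,w+\sigma_nu)\,dv\,d\tilde v\,dw\,du .
\]
Deleting $\sigma_nu$ changes the inner integral by at most $C\|f(\cdot,\cdot+\sigma_nu)-f\|_{L^1}$. This is at most $2C$, and it tends to zero because translation is continuous in $L^1$. Dominated convergence gives \eqref{eq:mean}. The same substitution bounds the left side of \eqref{eq:bias} by
\[
C\int K(\|u\|)\,\E\bigl|p(v_\ta,w_\ta+\sigma_nu)-p(v_\ta,w_\ta)\bigr|\,du+o(1),
\]
which tends to zero because $p$ is bounded and continuous.

Now let $\ell$ be the line named in Assumption \ref{as:cont}(c), and put $\pi_n=\sigma_n^{D_\ell}$. Part (a) gives $D_2\ge D_3$. Hence \eqref{eq:lln}, \eqref{eq:mean} with $\phi=1$, and \eqref{eq:bias}, applied to each line in $L$, show that almost surely
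\[
W=O(n^2\pi_n),\qquad\sum_ek_e|R_e|=o(n^2\pi_n).
\]
Since $n\pi_n/\log n\to\infty$, the right side of \eqref{eq:main} at a maximizer is $o(n^2\pi_n)$.

Finally, let $B\subset\{d:d'\theta>0\}$ be a closed rational ball with $\bar\mu_\ell(B)>0$. The quantity $\Delta_e\ind\{d_e\in B\}$ is a function of $(v_a,v_\ta,w_a)$ with values in $[0,1]$, and it is positive when $d_e\in B$. By \eqref{eq:mean} and \eqref{eq:lln}, the sum of $k_e\Delta_e\ind\{d_e\in B\}$ over line $\ell$, divided by $n^2\pi_n$, almost surely has a positive limit. The subsequence argument following \eqref{eq:ball} now applies, with $\bar\mu_\ell$ in place of $\mu$ and $n^2\pi_n$ in place of $n^2$. \qed

\end{document}
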